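\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb{I}}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\kl}{{\rm kl}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{Th}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}
\begin{center}
{\LARGE {\bf Minimal size of a stratified sample\\
\vskip0.3cm
for identification of relevant factors}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

Let a binary response depend on $r$ factors out of $n$. The remaining factors are
independent of the response and the relevant factors, but their joint law is arbitrary
and unknown. We prove that the minimax size of a stratified sample needed to identify
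the relevant factors is asymptotically $(\log n)/J$, where $J$ is the shared information
of the response and the relevant factors under the sampling law. We also find the
Gaussian profile of the transition and the threshold for each individual factor. One
procedure, which uses none of the laws involved, attains all these bounds. For the
XOR-model we compute the exact threshold of the MDR-EFE method, show that no rule
scoring each collection of factors separately is optimal under disproportionate
sampling, and find the proportion of cases that minimizes the cost.

\section{Introduction}

Selecting the few variables on which a response depends is a basic problem of
statistical genetics. When the variables act only jointly, a standard tool is the
multifactor dimensionality reduction (MDR) of M.~Ritchie et al.~\cite{Ritchie}.
A.~Bulinski and A.~Kozhevin \cite{BK} adapted its version based on error function
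estimation (MDR-EFE) to samples with prescribed numbers of cases and controls. They
proved a criterion of strong consistency for a fixed number of factors, introduced a
cost of an experiment, and found by simulation of the XOR-model that a balanced
stratified sample is better than an i.i.d.\ sample of the same cost. We ask how small
such a sample can be when the number of factors is large, and how it should be divided
between cases and controls.

Let $X_1,\ldots,X_n$ take values in a set $\mathbb A$ of $q$ elements, let
$Y\in\{-1,1\}$ and $p:=\p(Y=1)\in(0,1)$. Write $[n]=\{1,\ldots,n\}$. For distinct indices
$\overline k=(k_1,\ldots,k_r)$ set $S=\{k_1,\ldots,k_r\}$ and assume that
\begin{equation}\label{model}
(Y,X_{k_1},\ldots,X_{k_r})\ \text{ and }\ (X_i)_{i\notin S}\ \text{ are independent.}
\end{equation}
The law $\mu$ of the first vector is fixed. The law $\nu$ of the second one is
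\emph{arbitrary}, so any linkage between the irrelevant factors is allowed. Some condition
like \eqref{model} is needed, as a relevant factor cannot be told from its copy. The
XOR-model of \cite{BK} satisfies \eqref{model}.

Fix $a\in(0,1)$. A \emph{stratified sample} consists of $N$ independent rows $(X^j,Y^j)$.
There are $N_1=\max\{\lfloor aN\rfloor,1\}$ cases ($Y^j=1$) and $N_{-1}=N-N_1$ controls
($Y^j=-1$), and $X^j$ has the law of $X=(X_1,\ldots,X_n)$ given $Y=Y^j$ (cf.\ Lemma~1 in
\cite{BK}). Let $Z=(Z_0,\ldots,Z_r)$ have the \emph{sampling law}
$$
\mu_a(1,x)=a\,\mu(x\,|\,1),\qquad \mu_a(-1,x)=(1-a)\,\mu(x\,|-1),\qquad x\in\mathbb A^r .
$$
For $B\subset V:=\{0,\ldots,r\}$ and a partition $\cP$ of $B$ put
\begin{equation}\label{J}
D(\cP)=\sum_{B'\in\cP}H(Z_{B'})-H(Z_B),\qquad
J(B)=\min_{\cP:\ \sharp\cP\ge2}\frac{D(\cP)}{\sharp\cP-1},\qquad J_a=J(V).
\end{equation}
Here $Z_B=(Z_i)_{i\in B}$, $H$ is the entropy in nats and $\sharp$ denotes cardinality.
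The functional $J$ is called the \emph{shared information}. It is the secret key capacity
of several terminals, see \cite{CN}, \cite{Chan}. We prove that the critical sample size is
$(\log n)/J_a$.

Exact constants for identification from i.i.d.\ observations go back to the theory of
screening experiments \cite{Mal}. They are known for independent factors (\cite{SC},
\cite{TMM}) and for conditionally i.i.d.\ factors with a given law \cite{AS}. For linear
regression with a general dependent design the optimal order is found in \cite{GA}.
The choice of $a$ for tests of single factors is studied in \cite{Gao}. Shared information
was proposed as a criterion of feature selection in \cite{Dual} and was used for
clustering, with the optimal order of the sample size, in \cite{RV}. The closest result
is due to R.~Wang and J.~Hu \cite{WH}. They show that $J$, and its maximum over subsets,
give the thresholds for matching several shuffled views of $n$ objects. Their objects are
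i.i.d., so a false tuple follows a product of marginals of the true law, and a union
bound applies. In our problem nothing is known about the law of a false tuple. The main
point is that the threshold $(\log n)/J_a$ can still be attained.

Stratification is what makes this delicate. Oversampling of cases creates dependence
between the relevant factors, visible even if the responses are erased. Geneticists use
this effect in case-only studies \cite{PWT} and in two-step tests, which first screen
pairs by their correlation in the pooled sample (\cite{MLG}, \cite{DKLP}). But when $\nu$
is arbitrary, a positive fraction of all false collections may show the same dependence.
We borrow from two-step tests the idea of weights that ignore the responses. The new
ingredient is a recursive normalization of the weights that works for every $\nu$.

Section~2 contains the auxiliary bounds. The procedure and the main theorems are given in
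Section~3. In Section~4 we return to the XOR-model, the MDR-EFE method and the cost of
experiments. Section~5 evaluates the constants for the parameters used in \cite{BK}.

\section{Auxiliary results}

We view the sample as a matrix with columns $0,1,\ldots,n$, where column $0$ contains
the responses. For sets of columns, $\widehat H$, $\widehat D$ and $\widehat J$ are
computed from the empirical law (the \emph{type}) of the $N$ rows. For disjoint sets of
columns let
$$
\widehat I(U,U')=\widehat H(U)+\widehat H(U')-\widehat H(U\cup U'),\qquad
\cE(U,U')=\exp\{N\widehat I(U,U')\}.
$$
Thus $\cE(\varnothing,U')=1$, and $\cE(U,U')$ does not decrease when $U'$ is enlarged.

We use the following facts about words of length $N$ over an alphabet of $m$ letters
(\cite{CK}, Ch.~2). There are at most $(N+1)^m$ types. The number of words of type $Q$ lies
between $(N+1)^{-m}e^{NH(Q)}$ and $e^{NH(Q)}$. If the letters are i.i.d.\ with law $P$, the
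probability of the type $Q$ lies between $(N+1)^{-m}e^{-N\KL(Q\|P)}$ and
$e^{-N\KL(Q\|P)}$, where $\KL$ is the Kullback--Leibler divergence.

\begin{Lemma}\label{perm}
Let $x$ and $x'$ be words of length $N$ over alphabets of $m$ and $m'$ letters. If $\sigma$
is a uniform random permutation of the positions, then
$\e\exp\{N\widehat I(x\circ\sigma,x')\}\le(N+1)^{2mm'}$.
\end{Lemma}

{\it Proof}. The word $x\circ\sigma$ is uniform on a set of at least
$(N+1)^{-m}e^{N\widehat H(x)}$ words. Fix a possible joint type with $x'$, and let $I$ be its
mutual information. Counting separately on each level set of $x'$, we see that at most
$e^{N(\widehat H(x)-I)}$ words have this joint type. So each of the at most $(N+1)^{mm'}$
joint types contributes at most $(N+1)^m$ to the expectation. $\square$

\vskip0.2cm
Next we describe a least favourable law. Let $M=\lfloor n/(r2^r)\rfloor\ge1$. As irrelevant
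factors take $M-1$ copies of the vector $Z_B$ for every nonempty $B\subset\{1,\ldots,r\}$,
all copies being independent, and let the factors left over be constant. Number the $n$
factors by a uniform random permutation. The resulting measure $\p_*$ is a mixture of
models satisfying \eqref{model}. Put $Z^j=(Y^j,X^j_{k_1},\ldots,X^j_{k_r})$ and, for a
partition $\cP$ of $B\subset V$,
$$
\imath_\cP(z)=\log\frac{\mu_a(z_B)}{\prod_{B'\in\cP}\mu_a(z_{B'})},\qquad
\ell(\cP)=\sum_{j=1}^N\imath_\cP(Z^j),
$$
where $\mu_a$ also denotes its marginals. An \emph{estimator} is any, possibly randomized,
function of the sample whose values are subsets of $[n]$. It may depend on $\mu$.

\begin{Lemma}\label{conv}
Let $\cP=\{B_0,\ldots,B_m\}$ be a partition of $V$ with $0\in B_0$ and $m\ge1$. For
$L\subset[m]$ set $\cP_L=\{B_0\}\cup\{B_l\colon l\in L\}$. Then, for any estimator
$\widetilde S$, any $i\in B_1$ and $\varepsilon,\kappa>0$,
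\begin{gather}
\p_*\bigl(\widetilde S=S,\ e^{\ell(\cP)}\le\varepsilon M^m\bigr)\le\varepsilon,\label{c1}\\
\p_*\bigl(k_i\in\widetilde S,\ \sharp\widetilde S\le\kappa,\
e^{\ell(\cP_L)}\le\varepsilon M^{\sharp L}\text{ for all }L\ni1\bigr)
\le(\kappa+2^r)\sqrt\varepsilon.\label{c2}
\end{gather}
\end{Lemma}

{\it Proof}. We use a change of measure, as in the converse of S.~Verd\'u and
T.~S.~Han \cite{VH}. For $l\in[m]$ form a list of $M$ blocks of columns. It contains the true
block corresponding to $B_l$ at position $\theta_l$ and the $M-1$ copies of $Z_{B_l}$
elsewhere, $\theta$ being uniform on $[M]^m$. All other columns get fixed places. An
independent uniform renumbering of the factors of this array produces $\p_*$. We reveal the
renumbering, so that $\widetilde S$ becomes a randomized function of the array.

Let $\p_0$ be the law of the array in which the true blocks in the $m$ lists are replaced
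by further independent copies. For $\vartheta\in[M]^m$ let $G(\vartheta)$ be the value of
$e^{\ell(\cP)}$ computed from the true block $B_0$ and the blocks at positions
$\vartheta_1,\ldots,\vartheta_m$. Since $0\in B_0$, the density of the array given
$\theta=\vartheta$ with respect to $\p_0$ is $G(\vartheta)$. The set $\widetilde S$ provides
a guess $\widetilde\theta$ which equals $\theta$ when $\widetilde S=S$. Hence the probability
in \eqref{c1} is at most
$$
M^{-m}\sum_\vartheta\e_0\,G(\vartheta)\,
\ind\{\widetilde\theta=\vartheta,\ G(\vartheta)\le\varepsilon M^m\}\le\varepsilon .
$$

The density given $\theta_1=u$ is $G_1(u)=M^{1-m}\sum_{\vartheta:\,\vartheta_1=u}G(\vartheta)$.
A set of at most $\kappa$ columns meets at most $\kappa$ blocks of the first list. So the same
computation gives
$$
\p_*\bigl(k_i\in\widetilde S,\ \sharp\widetilde S\le\kappa,\
G_1(\theta_1)\le\sqrt\varepsilon M\bigr)\le\kappa\sqrt\varepsilon .
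$$
If $\vartheta$ agrees with $\theta$ exactly on $L$, then averaging $G(\vartheta)$ over the
independent copies used for $l\notin L$ gives $e^{\ell(\cP_L)}$. Therefore
$$
\e_*\bigl(G_1(\theta_1)\,|\,\theta,Z^1,\ldots,Z^N\bigr)\le
\sum_{L\ni1}M^{1-\sharp L}e^{\ell(\cP_L)} .
$$
Under the restrictions on $\ell(\cP_L)$ in \eqref{c2} the sum is at most $2^r\varepsilon M$.
The conditional Markov inequality completes the proof. $\square$

\section{The main results and discussion}

The procedure needs only an upper bound $s\ge1$ for $r$ and a level $\alpha\in(0,1)$.
Let $n\ge2$ and $b=\lceil\log_2n\rceil$. A \emph{half} of $[n]$ is the set of all $i$ for which
a given one of the $b$ binary digits of $i-1$ has a given value. Let $\cF$ consist of $[n]$
and all the sets $\bigcup_{l=1}^s\bigcap_{m=1}^sF_{lm}$, where the $F_{lm}$ are halves. Then
$\sharp\cF\le(2b+1)^{s^2}$, and $\cF$ is a cover-free family (cf.\ \cite{SWZ}):
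\begin{equation}\label{cover}
\text{if }U\subset[n]\setminus S,\ 1\le\sharp U\le s,\text{ then }
U\subset F\subset[n]\setminus S\text{ for some }F\in\cF .
\end{equation}
Indeed, for each $i\in U$ and $k\in S$ some half contains $i$ and does not contain $k$.

For $U\subset T\subset[n]$ with $\sharp U\le s$ we define positive weights by induction on
$\sharp U$. Put $W(\varnothing,T)=1$ and, for $\sharp U=l\ge1$,
\begin{align*}
\omega(U,T)&=\min_{U'\subsetneq U}W(U',T)\,\cE(U',U\setminus U'),&
d_l(i,T)&=\sum_{U'':\ i\in U''\subset T,\ \sharp U''=l}\omega(U'',T),\\
v(U,T)&=\frac{\omega(U,T)}{n\max_{i\in U}d_l(i,T)},&
W(U,T)&=\min_{F\in\cF:\ F\supset U}v(U,T\cap F).
\end{align*}
The raw weight $\omega$ rewards dependence inside $U$. Passing to $v$ makes each factor
divide a total of $1/n$ among the collections that contain it. The last minimum will let us
bound the weight of an irrelevant collection by a quantity independent of the relevant
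columns. Set
$$
\Lambda=\alpha^{-1}s\,2^s(2b+1)^{s^2(s+1)}(N+1)^{4q^{2s}} .
$$
We \emph{accept} a set $A\subset[n]$ with $1\le\sharp A\le s$ if
\begin{equation}\label{accept}
W(U,[n])\;\cE\bigl(U,(A\setminus U)\cup\{0\}\bigr)\ge\Lambda
\quad\text{for every nonempty }U\subset A .
\end{equation}
Let $\widehat S$ be the union of all accepted sets.

\begin{Th}\label{direct}
Assume \eqref{model} with $0\le r\le s$. For all $n$, $N$, $\mu$ and $\nu$, with probability at
least $1-\alpha$ we have $\widehat S\subset S$, and $\widehat S$ contains every nonempty
$A\subset S$ such that
\begin{equation}\label{enough}
N\widehat J(A\cup\{0\})\ge\log n+2\log\Lambda .
\end{equation}
\end{Th}

{\it Proof}. By induction, $v(U,T)$ depends only on the columns in $T$ and is invariant under
permutations of the rows. For each $l\le s$,
\begin{equation}\label{sum}
\sum_{U\subset T,\ \sharp U=l}v(U,T)\le
\sum_{i\in T}\ \sum_{U:\ i\in U\subset T,\ \sharp U=l}\frac{\omega(U,T)}{n\,d_l(i,T)}\le1 .
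\end{equation}
Let $\cT_0=\{[n]\}$ and let $\cT_j$ consist of the intersections of $j$ members of $\cF$, not
necessarily distinct. These families increase with $j$, and $\sharp\cT_j\le(\sharp\cF)^j$.
Put $S_0=S\cup\{0\}$ and
$$
\Sigma=\sum_{T\in\cT_{s+1}:\ T\cap S=\varnothing}\ \ \sum_{U\subset T,\ 1\le\sharp U\le s}
v(U,T)\,\cE(U,S_0).
$$
The matrix of irrelevant factors has i.i.d.\ rows and is independent of the columns $S_0$.
Permuting its rows at random changes neither the law of the sample nor the weights in
$\Sigma$. Apply Lemma~\ref{perm} conditionally on the sample, with $m\le q^s$ and
$m'\le2q^s$. Together with \eqref{sum} it gives
$$
\e\Sigma\le s\,\sharp\cT_{s+1}\,(N+1)^{4q^{2s}}\le\alpha2^{-s}\Lambda .
$$
So $\Sigma<2^{-s}\Lambda$ with probability at least $1-\alpha$. We work on this event, and the
rest of the proof is deterministic.

Let $T\in\cT_s$ and $U\subset T\setminus S$, $1\le\sharp U\le s$. With $F$ from \eqref{cover}
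we have $W(U,T)\le v(U,T\cap F)$, where $T\cap F$ belongs to $\cT_{s+1}$ and misses $S$. Thus
\begin{equation}\label{key}
\sum_{U\subset T\setminus S,\ 1\le\sharp U\le s}W(U,T)\,\cE(U,S_0)\le\Sigma<2^{-s}\Lambda,
\qquad T\in\cT_s .
\end{equation}
If $A\not\subset S$, take $U=A\setminus S$. Then $(A\setminus U)\cup\{0\}\subset S_0$, and
\eqref{key} with $T=[n]$ shows that \eqref{accept} fails. Hence $\widehat S\subset S$.

Now let $T\in\cT_s$, $i\in S\cap T$ and $i\in U\subset T$, $\sharp U\le s$. The set
$U\setminus S$ is a proper subset of $U$, so
$\omega(U,T)\le W(U\setminus S,T)\,\cE(U\setminus S,S_0)$. There are at most $2^{s-1}$
possibilities for $U\cap S$. Summing and using \eqref{key} we obtain
\begin{equation}\label{load}
d_l(i,T)\le2^{s-1}(1+2^{-s}\Lambda)\le\Lambda,\qquad i\in S\cap T,\quad T\in\cT_s,\quad l\le s .
\end{equation}

Put $g(\varnothing)=1$ and $g(U)=\min_\cP(n\Lambda)^{-\sharp\cP}e^{N\widehat D(\cP)}$, where
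$\cP$ runs over all partitions of $U$, the trivial one included. We claim that
\begin{equation}\label{lower}
W(U,T)\ge g(U)\quad\text{if }U\subset S\cap T\text{ and }T\in\cT_{s-\sharp U}.
\end{equation}
This is clear for $U=\varnothing$. Let $U\ne\varnothing$, $U\subset F\in\cF$ and $T'=T\cap F$.
Then $T'\in\cT_{s-\sharp U'}\subset\cT_s$ for every $U'\subsetneq U$. By \eqref{load} and the
induction hypothesis,
$$
v(U,T')\ge(n\Lambda)^{-1}\min_{U'\subsetneq U}g(U')\,\cE(U',U\setminus U')\ge g(U).
$$
The last inequality holds because adding the block $U\setminus U'$ to a partition of $U'$
increases $\widehat D$ by exactly $\widehat I(U',U\setminus U')$. The minimum over $F$ gives
\eqref{lower}.

Finally, let $A\subset S$ satisfy \eqref{enough} and let $\varnothing\ne U\subset A$. Adding the
block $(A\setminus U)\cup\{0\}$ to a partition $\cP$ of $U$, we get a partition of $A\cup\{0\}$
into $\sharp\cP+1$ blocks. Consequently
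$$
N\widehat D(\cP)+N\widehat I\bigl(U,(A\setminus U)\cup\{0\}\bigr)\ge
\sharp\cP\cdot N\widehat J(A\cup\{0\})\ge\sharp\cP\cdot\log(n\Lambda^2).
$$
By \eqref{lower} the left-hand side of \eqref{accept} is at least
$\min_\cP\Lambda^{\sharp\cP}=\Lambda$. So $A$ is accepted. $\square$

\vskip0.2cm
We now show that this procedure is asymptotically optimal. For fixed $\mu$, $a$ and $r\ge1$ put
$$
\rho(\widetilde S)=\inf_{\overline k,\,\nu}\p(\widetilde S=S),\qquad
\tau_i=\max\{J(B)\colon\{0,i\}\subset B\subset V\},\quad i=1,\ldots,r.
$$
Let $\Pi$ be the set of partitions of $V$ attaining the minimum $J_a$ in \eqref{J}. Let
$(\xi_\cP)_{\cP\in\Pi}$ be a centered Gaussian vector with covariances
$\e\,{\rm cov}(\imath_\cP(Z),\imath_{\cP'}(Z)\,|\,Z_0)$, and set
$\xi=\min_{\cP\in\Pi}\xi_\cP/(\sharp\cP-1)$.

\begin{Th}\label{main}
Let $n,N\to\infty$ and $(\log n)/N\to t\in[0,\infty)$. Construct $\widehat S$ with a fixed
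$s\ge r$ and $\alpha=1/N$.

{\rm (i)} If $t<J_a$, then $\rho(\widehat S)\to1$. If $t>J_a$, then
$\sup_{\widetilde S}\rho(\widetilde S)\to0$.

{\rm (ii)} If $(\log n-NJ_a)/\sqrt N\to x\in\mathbb R$ and $\p(\xi=x)=0$, then both
$\rho(\widehat S)$ and $\sup_{\widetilde S}\rho(\widetilde S)$ tend to $\p(\xi>x)$.

{\rm (iii)} If $t<\tau_i$, then $\inf_{\overline k,\nu}\p(k_i\in\widehat S\subset S)\to1$. If
$t>\tau_i$, then for some $\delta>0$
$$
\sup_{\widetilde S}\ \inf_{\overline k,\,\nu}\
\p(k_i\in\widetilde S,\ \sharp\widetilde S\le n^\delta)\to0 .
$$
\end{Th}

{\it Proof}. Identify $i\in\{1,\ldots,r\}$ with the column $k_i$. The law of $(Z^1,\ldots,Z^N)$
does not depend on $\overline k$ and $\nu$. The empirical law $\widehat\mu_B$ of $Z^j_B$ is
concentrated on the support of the law $\mu_{a,B}$ of $Z_B$ and differs from it by
$O_\p(N^{-1/2})$. Hence
$$
-\sum_{j=1}^N\log\mu_a(Z^j_B)-N\widehat H(B)=N\,\KL(\widehat\mu_B\|\mu_{a,B})=O_\p(1),
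$$
and so $N\widehat D(\cP)=\ell(\cP)+O_\p(1)$. Also $\e\ell(\cP)=ND(\cP)+O(1)$. Put
$\ell_*=\min\ell(\cP)/(\sharp\cP-1)$, the minimum being over the nontrivial partitions of $V$.
The central limit theorem, applied in each of the two strata, yields
\begin{equation}\label{clt}
(\ell_*-NJ_a)/\sqrt N\to\xi\ \text{ in law},\qquad N\widehat J(V)=\ell_*+O_\p(1).
\end{equation}
Use Theorem~\ref{direct} with $A=S$, and \eqref{c1} with $\varepsilon=1/N$ for each nontrivial
partition. We get
$$
\p\bigl(N\widehat J(V)\ge\log n+2\log\Lambda\bigr)-\frac1N\le\rho(\widehat S)\le
\sup_{\widetilde S}\rho(\widetilde S)\le\p\Bigl(\ell_*>\log\frac MN\Bigr)+O\Bigl(\frac1N\Bigr).
$$
Since $\log n=O(N)$, both thresholds here equal $\log n+O(\log N)$. Thus \eqref{clt} implies
(i) and (ii).

The first claim of (iii) follows from Theorem~\ref{direct}, as $\widehat J(B)\to J(B)$ in
probability. For the second one take $t'\in(\tau_i,t)$. Choose a partition
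$\cP=\{B_0,\ldots,B_m\}$ of $V$, $0\in B_0$, that minimizes $\sum_{B\in\cP}(H(Z_B)-t')$ among all
partitions. Splitting $B_0$ cannot decrease this sum. So $i\in B_0$ would give
$J(B_0)\ge t'>\tau_i$, which is impossible, and we may assume that $i\in B_1$. Merging the blocks
of $\cP_L$ cannot decrease the sum either, whence $D(\cP_L)\le t'\,\sharp L$ for all $L$. Put
$\varepsilon=e^{-N(t-t')/2}$. By the law of large numbers the restrictions on $\ell(\cP_L)$ in
\eqref{c2} hold with probability tending to one. It remains to apply \eqref{c2} with
$\kappa=n^\delta$ and $\delta<(t-t')/(4t)$. $\square$

\vskip0.2cm
{\bf Remark 1}. If no proper subcollection of $X_{k_1},\ldots,X_{k_r}$ determines the conditional
law of $Y$, then $J_a>0$. Indeed, $J_a=0$ means that some $Z_B$ with $0\notin B\ne\varnothing$ is
independent of the rest of $Z$. The same then holds under $\mu$, and these factors can be
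dropped.

\vskip0.2cm
{\bf Remark 2}. Suppose that $Z_1,\ldots,Z_r$ are independent, as happens for independent relevant
factors and $a=p$. Then $D(\cP)$ depends only on the block containing $0$, and
$$
J_a=\min_{\varnothing\ne B\subset[r]}\frac{I(Z_0;Z_B\,|\,Z_{[r]\setminus B})}{\sharp B},
$$
where $I$ is the mutual information. This is the classical constant for i.i.d.\ factors (cf.\
Theorem~2.2 in \cite{AS}). In this case arbitrary dependence between the irrelevant factors costs
nothing to first order. In general, the construction of $\p_*$ shows that it is no more harmful
than dependence inside independent blocks of at most $r$ factors.

\vskip0.2cm
{\bf Remark 3}. Only the sets $T\in\cT_s$ enter the computation of $\widehat S$. For fixed $s$ and
$q$ it takes $Nn^s(\log n)^{O(1)}$ operations. For $s=r$ this is the cost of the exhaustive search
in MDR, up to the logarithmic factor.

\vskip0.2cm
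{\bf Remark 4}. Condition \eqref{model} was used in Theorem~\ref{direct} only to bound $\e\Sigma$.
If the law of $(Y,X)$ is merely at most $e^\eta\mu\otimes\nu$, where $\mu$ and $\nu$ are its
marginals, the theorem remains true with $\Lambda e^{N\eta}$ in place of $\Lambda$ in
\eqref{accept} and \eqref{enough}.

\section{The XOR-model and the cost of experiments}

Let $\mathbb A=\{0,1,2\}$, $r\ge2$ and $\gamma\in(0,1)$. In the XOR-model of \cite{BK} the relevant
factors are independent with law $(\frac14,\frac12,\frac14)$. The probability of $Y=1$ is $\gamma$
if their sum is odd, and $0$ otherwise. We keep this $\mu$ and let $\nu$ be arbitrary. Then
$p=\gamma/2$. The sum is odd for every case, and it is odd for a control with probability
$\beta=(1-\gamma)/(2-\gamma)<\frac12$. Any $r-1$ relevant factors and the response are mutually
independent (cf.\ Lemma~3 in \cite{BK}), both under $\mu$ and under $\mu_a$.

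Let $h$ and $\kl$ be the entropy and the divergence of Bernoulli laws. The function
$$
\varphi(u,u')=h(au+(1-a)u')-ah(u)-(1-a)h(u')=\min_z\{a\,\kl(u,z)+(1-a)\,\kl(u',z)\}
$$
is convex on $[0,1]^2$, and the minimum is attained at $z=au+(1-a)u'$. Set $u_a=a+(1-a)\beta$ and
$$
\Phi(a)=\varphi(1,\beta),\qquad\Psi(a)=\log2-(1-a)h(\beta),\qquad
R(a)=\min_{u-u'=1-\beta}\varphi(u,u').
$$
Note that $\Psi(a)-\Phi(a)=\log2-h(u_a)\ge0$, with equality only for $a=p$.

A \emph{scoring rule} applies one real function to the columns of each $r$-element set $U$ (in
increasing order of indices) and the response column. It selects a set with the least score, ties
being broken uniformly at random. The function may depend on $n$, $N$ and $\mu$. The method
sMDR-EFE of \cite{BK} is a scoring rule for any penalty and any number $K\ge2$ of folds. For the
penalty $\psi(y)=1/\p(Y=y)$ used there, its score is
\begin{equation}\label{err}
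\widehat{Err}_K(U)=2-\frac2K\sum_{k=1}^K\bigl(\widehat Q_{1,k}(A_k)-\widehat Q_{-1,k}(A_k)\bigr).
\end{equation}
Here each stratum is cut into $K$ folds of size $N_y/K+O(1)$, and $\widehat Q_{y,k}$ is the type of
$X_U$ in the $k$th fold of stratum $y$. The set $A_k$ consists of the values whose relative
frequency outside the $k$th folds is greater among the cases than among the controls.

We say that a class of estimators has \emph{threshold} $c_0$ if, as $N/\log n\to c\in(0,\infty)$,
the supremum of $\rho$ over the class tends to $1$ for $c>c_0$ and to $0$ for $c<c_0$.

\begin{Th}\label{xor}
In the XOR-model the thresholds of all estimators, of scoring rules, and of the rule \eqref{err}
with any fixed $K\ge2$ are, respectively,
$$
\max\Bigl\{\frac1{\Phi(a)},\frac r{\Psi(a)}\Bigr\}\ \le\ \frac r{\Phi(a)}\ <\ \frac r{R(a)} .
$$
The first inequality is strict unless $a=p$.
\end{Th}

We need a variant of the second moment argument for balanced subgraphs of a random graph.

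\begin{Lemma}\label{exist}
Consider $r$ lists of $M$ columns of length $N$, with i.i.d.\ entries having a strictly positive
law $P$ on a finite set $\mathbb B$. Let $(\log M)/N\to t$. Split the rows into a fixed number of
groups of sizes $(f_g+o(1))N$, $f_g>0$. For each group let $Q_g^N$ be a possible type on
$\mathbb B^r$, converging to a law $Q_g$ invariant under permutations of coordinates. If
$\sum_gf_g\KL(Q_g\|P^{\otimes r})<rt$, then with probability tending to one some tuple, formed of
one column from each list, has type $Q_g^N$ in every group $g$.
\end{Lemma}

{\it Proof}. For $L\subset[r]$ let $\pi_L$ be the probability that given columns from the lists in
$L$ have the required marginal types. Given these columns, the probability that a tuple containing
them is suitable equals $\pi_{[r]}/\pi_L$ if they have those types (permute the rows within
groups), and $0$ otherwise. So two tuples coinciding exactly on $L$ are both suitable with
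probability $\pi_{[r]}^2/\pi_L$. The variance of the number of suitable tuples, divided by its
squared mean, is thus at most $\sum_{L\ne\varnothing}M^{-\sharp L}/\pi_L$.

By symmetry and the chain rule, the entropy of the marginal $Q_{g,L}$ is a concave function of
$\sharp L$. Hence $H(Q_{g,L})\ge\frac{\sharp L}rH(Q_g)$ (Han's inequality), and
$$
-\frac1N\log\pi_L\to\sum_gf_g\KL(Q_{g,L}\|P^{\otimes L})\le
\frac{\sharp L}r\sum_gf_g\KL(Q_g\|P^{\otimes r})<t\,\sharp L .
$$
The Chebyshev inequality gives the result. $\square$

\vskip0.2cm
If $O\subset\mathbb B^r$ is invariant under permutations and $z=P^{\otimes r}(O)\in(0,1)$, the law
\begin{equation}\label{tilt}
Q^{(u)}=u\,P^{\otimes r}(\,\cdot\,|\,O)+(1-u)\,P^{\otimes r}(\,\cdot\,|\,\mathbb B^r\setminus O)
\end{equation}
is invariant as well, and $\KL(Q^{(u)}\|P^{\otimes r})=\kl(u,z)$.

\vskip0.2cm
{\it Proof of Theorem~\ref{xor}}. {\it All estimators}. The partition $\{\{0\},[r]\}$ has
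$D=\Phi(a)$. In any other nontrivial partition each block has independent components, so
$D=\sum_iH(Z_i)-H(Z)=\Psi(a)$. The number of blocks is greatest for singletons. Therefore
\begin{equation}\label{Jxor}
J_a=\min\{\Phi(a),\Psi(a)/r\},
\end{equation}
and Theorem~\ref{main} applies.

{\it Scoring rules}. Let $c\,\Phi(a)>r$ and use the score $-\widehat I(U,\{0\})$. For $U=S$ it tends
to $-\Phi(a)$ in probability. For any other $r$-element set the rows $X_U^j$ are i.i.d. By
Lemma~\ref{perm}, the probability that some such set has
$\widehat I(U,\{0\})\ge\Phi(a)-\varepsilon$ is at most $n^re^{-N(\Phi(a)-\varepsilon)+O(\log N)}$.
This tends to zero for small $\varepsilon$.

Let now $c\,\Phi(a)<r$. Fix $m\in\mathbb N$ and form $m$ independent systems of irrelevant factors,
each consisting of $r$ lists of $\lfloor(n-r)/(rm)\rfloor$ factors. The factors left over are
constant. A system has hidden bits $\chi_1,\ldots,\chi_r$, drawn anew for each row. They are uniform
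subject to their sum being odd if $u_a\ge\frac12$, and even otherwise. A factor of the $l$th list
has the parity of $\chi_l$ plus its own noise bit. The noise bits are independent and equal $1$ with
probability $\eta\in(0,\frac12]$, where $(1-2\eta)^r=|2u_a-1|$. An odd factor equals $1$, and an even
one equals $0$ or $2$ according to a fair coin.

A tuple formed of one factor from each list has an odd sum exactly when its noise bits lie in a
certain invariant set $O\subset\{0,1\}^r$ of probability $u_a$. Let $\Xi$ be the number of controls
for which the sum of the relevant factors is odd. It is independent of the systems, and
$\Xi/N_{-1}\to\beta$ in probability. Conditionally on $\Xi$, apply Lemma~\ref{exist} to the noise
bits, with the limit laws $Q^{(1)}$ for cases and $Q^{(\beta)}$ for controls. Its hypothesis holds
because $a\,\kl(1,u_a)+(1-a)\,\kl(\beta,u_a)=\Phi(a)<r/c$. So, with probability tending to one, every
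system contains a tuple whose sum is odd for all cases and for exactly $\Xi$ controls. In each
system choose one such tuple uniformly at random.

Given $\Xi$, this choice depends on the system only through the noise bits. Condition on $\Xi$ and
on the existence of the $m$ tuples. By symmetry, the odd controls of a chosen tuple form a uniform
subset of size $\Xi$. Given the noise bits and the choice, its rows are independent, and in each row
the vector of parities is uniform subject to the parity of its sum. The same description fits the
relevant columns. Thus the relevant tuple and the $m$ chosen ones are conditionally i.i.d., and any
scoring rule selects $S$ with probability at most $1/(m+1)+o(1)$. Since $m$ is arbitrary, the
threshold is $r/\Phi(a)$.

{\it The rule \eqref{err}}. For $U=S$, with probability tending to one all $A_k$ coincide with the
set of values having an odd sum. Hence $\widehat{Err}_K(S)\to2\beta$ in probability. The function
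$R_\delta=\min_{u-u'=\delta}\varphi(u,u')$ is convex and nonnegative on $[-1,1]$, and $R_0=0$. So it
is continuous and nondecreasing on $[0,1)$.

Let $cR(a)>r$ and choose $\delta\in(0,1-\beta)$ with $cR_\delta>r$. Take $U\ne S$, so that the rows
$X_U^j$ are i.i.d. Fix nonrandom sets $A_1,\ldots,A_K$ and numbers $u_k,u_k'$ with
$\frac1K\sum_k(u_k-u'_k)\ge\delta$. The folds are independent, and $\p(X^j_U\in A_k)$ is the same in
both strata. So the probability that $\widehat Q_{1,k}(A_k)=u_k$ and $\widehat Q_{-1,k}(A_k)=u'_k$
for all $k$ is at most
$$
\exp\Bigl\{-(1-o(1))\frac NK\sum_{k=1}^K\varphi(u_k,u'_k)\Bigr\}\le\exp\{-(1-o(1))NR_\delta\},
$$
where $o(1)$ depends only on the fold sizes. There are at most $n^rN^{O(1)}$ choices of $U$, the
sets and the possible frequencies. Hence, with probability tending to one, all $U\ne S$ have
$\widehat{Err}_K(U)>2-2\delta>2\beta$.

Let $cR(a)<r$. By continuity there are $u,u'\in(0,1)$ with $u-u'>1-\beta$ and $c\,\varphi(u,u')<r$.
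Put $z=au+(1-a)u'$. Take i.i.d.\ irrelevant factors with the law
$P=((1-p_0)^2,2p_0(1-p_0),p_0^2)$, where $p_0\in(0,\frac12)$ is defined by
$(1-p_0)^{2r}=\max\{z,1-z\}$. Either $\{(0,\ldots,0)\}$ or its complement has
$P^{\otimes r}$-probability $z$. Call this set $O$. Apply Lemma~\ref{exist} to the $2K$ folds, with
the laws \eqref{tilt} equal to $Q^{(u)}$ for cases and $Q^{(u')}$ for controls. We have
$Q^{(u)}>Q^{(u')}$ at each point of $O$ and $Q^{(u)}<Q^{(u')}$ elsewhere. So the tuple provided by
the lemma has $A_k=O$ for all $k$ when $N$ is large. Its score tends to $2-2(u-u')<2\beta$, and $S$ is
not selected.

Finally, the derivative of $u\mapsto\varphi(u,u-1+\beta)$ tends to $+\infty$ as $u\uparrow1$. Hence
$R(a)<\Phi(a)$. The claims about the first inequality follow from $r\ge2$ and the formula for
$\Psi-\Phi$. $\square$

\vskip0.2cm
{\bf Remark 5}. The law $\nu$ that defeats the rule \eqref{err} has independent factors with a common
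minor allele frequency $p_0$. So the threshold $r/R(a)$ is already exact within the model of
\cite{BK}.

\vskip0.2cm
In \cite{BK} a full observation costs $1$, and $w\ge0$ is the ratio of the price of $Y$ to the price
of $X$. Responses are measured until both strata are filled. By the law of large numbers (cf.\
Lemma~4 in \cite{BK}) the total cost is asymptotically $N/\lambda_0(a)$, where
$$
\lambda_0(a)=(1+w)\Bigl(1+w\max\Bigl\{\frac ap,\frac{1-a}{1-p}\Bigr\}\Bigr)^{-1}.
$$
By Theorem~\ref{main}, for any $\mu$ with $J_a>0$ the least sufficient budget for this plan is
asymptotically $(\log n)/(\lambda_0(a)J_a)$. For the XOR-model the best plan can be found explicitly.

\begin{Th}\label{cost}
In the XOR-model the equation $r\Phi(a)=\Psi(a)$ has a unique root $a_r$ in $(p,1)$, and
$a_r>\frac12$. Let $w_*=p\,h(\beta)/(\log2-h(\beta))$. The function $\lambda_0(a)J_a$ has its unique
maximum at $a=a_r$ if $0\le w<w_*$, and at $a=p$ if $w>w_*$.
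\end{Th}

{\it Proof}. The function $\Phi(a)=h(u_a)-(1-a)h(\beta)$ is strictly concave, $\Phi(1)=0$, and
$$
\Phi'(a)=h(\beta)-(1-\beta)\log\frac{u_a}{1-u_a},\qquad
\Phi'(\tfrac12)=-\beta\log\beta-(1-\beta)\log(1+\beta)>0 .
$$
The inequality holds since $-\log\beta>1-\beta$ and $\log(1+\beta)<\beta$. So $\Phi$ has its maximum
at some $a^\circ\in(\frac12,1)$. For $u=u_{a^\circ}$ we have
$\log\frac u{1-u}=h(\beta)/(1-\beta)\in(0,\log4)$, that is $\frac12<u<\frac45$. Using
$1-u=(1-a^\circ)(1-\beta)$ we find
$$
\Phi(a^\circ)=-\log u>\log\tfrac54>0.2>\log2-h(\tfrac45)>\Psi(a^\circ)-\Phi(a^\circ).
$$
Thus the concave function $r\Phi-\Psi$ is positive at $p$ and at $a^\circ$, and negative at $1$. It has
a unique root $a_r$ in $(p,1)$, and $a_r>a^\circ$.

Now use \eqref{Jxor}. On $(0,p]$ the function $\lambda_0\Psi/r$ strictly increases, dominates
$\lambda_0J_a$ and equals it at $p$. On $[a_r,1)$ we have $\lambda_0J_a=\lambda_0\Phi$, which strictly
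decreases. On $[p,a_r]$,
$$
\lambda_0(a)J_a=\frac{1+w}r\cdot\frac{\log2-h(\beta)+a\,h(\beta)}{1+wa/p},
$$
and the derivative of this function has the sign of $w_*-w$. $\square$

\vskip0.2cm
So the balanced plan $a=\frac12$ is not optimal for any $w\ne w_*$. Below the critical price the cases
should form a majority, and their best proportion does not depend on the price. Above it the cases
should not be oversampled at all.

\section{Numerical values}

Table~\ref{tab} gives the constants of Section~4 for the parameters $r=3$ and $w=0.1$ and the three
values of $\gamma$ used in the simulations of \cite{BK}. In each case the balanced sMDR-EFE method needs
almost three times the least possible budget.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||c|c|c|}
\hline
 & $\gamma=0.05$ & $\gamma=0.1$ & $\gamma=0.2$\\
\hline\hline
$N/\log n$, sMDR-EFE, $a=1/2$ & 21.7 & 20.6 & 18.4\\
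$N/\log n$, best scoring rule, $a=1/2$ & 13.5 & 13.0 & 12.1\\
$N/\log n$, estimator $\widehat S$, $a=1/2$ & 8.7 & 8.6 & 8.6\\
$N/\log n$, estimator $\widehat S$, $a=a_3$ & 5.3 & 5.3 & 5.2\\
\hline
optimal proportion $a_3$ & 0.81 & 0.82 & 0.83\\
critical price $w_*$ & 52.7 & 25.0 & 11.1\\
\hline
budget$/\log n$, sMDR-EFE, $a=1/2$ & 59.3 & 37.4 & 25.0\\
budget$/\log n$, estimator $\widehat S$, $a=a_3$ & 20.6 & 12.7 & 8.6\\
\hline
\end{tabular}
\caption{\label{tab}Limit constants for the XOR-model.}
\end{center}
\end{table}

These numbers are limits as $n\to\infty$, not results of simulation. The term $2\log\Lambda$ in
\eqref{enough} is of order $\log\log n$ in the critical regime, but its constant is very large, and we
make no claim for moderate $n$ such as $n=100$ in \cite{BK}. A practical version of $\widehat S$ would
need a sharper calibration of $\Lambda$.

\end{document}
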